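# On the Conservatism of Semidefinite Design under Sensor Quantization: A Sharp Factor of Order n for Well-Conditioned Hyperbolic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Gouaisbaut and Tarbouriech gave matrix inequalities that provide a linear gain and a uniformly globally asymptotically stable (UGAS) ellipsoid for a linear plant with quantized sensors. We determine how much a different method can gain when the $n\times n$ plant matrix $A$ has no imaginary eigenvalues. Take any feedback, possibly nonlinear and dynamic, that stays at rest while its state and measurement are zero. If an ellipsoid contains the quantizer's dead zone and a UGAS set of that feedback, then the inequalities certify an ellipsoid at most $125\kappa n$ times larger in every direction. Here $\kappa$ is a condition number of $A$. For the trace and radius criteria, one semidefinite program attains this guarantee. The order $n$ is sharp: we construct two-input plants with $\kappa=3$ for which a static linear gain beats every certifiable ellipsoid by a factor proportional to $n$.

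**Keywords:** Quantization, Krasovskii solutions, linear matrix inequalities, performance limitations.

## 1. Introduction

A sensor with a dead zone cannot detect small deviations from an unstable equilibrium. Quantized feedback is therefore usually designed to make a small set attractive [6, 7]. For continuous-time linear plants, Ferrante, Gouaisbaut and Tarbouriech [9] use two sector conditions to certify that an ellipsoid is UGAS for all Krasovskii solutions. They prove that their inequalities are feasible for every stabilizing gain, and they shrink the ellipsoid by a local iteration on a bilinear problem. Related designs have since appeared for discrete-time and sampled-data loops [2, 10].

These results do not say how the certified set compares with the smallest one achievable. Four losses are possible: the controller is static and linear, the Lyapunov function is quadratic, the quantizer is replaced by sector conditions, and the optimization is local.

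The closest work on such losses concerns linear systems with arbitrary bounded disturbances. Invariant ellipsoids for that problem are studied in [1], and they can overestimate the peak gain badly [18]. Peak and RMS gains differ by at most a factor linear in the order [5]. A recent method optimizes globally within a family of invariant ellipsoids [8]. Lower bounds for arbitrary disturbances do not transfer to a quantized loop, whose error is determined by the state. To our knowledge, no approximation guarantee was known for the design in [9].

### Contribution

We bound the four losses together, for hyperbolic plants and feedback laws that are at rest at the origin. The comparison is with ellipsoids that contain the dead zone.

First, the conditions of [9] can be improved by at most the factor $125\kappa n$, whatever the input matrix and the shape of the ellipsoid. If $A$ is also well conditioned in the norm of the ellipsoid, $n$ can be replaced by the logarithm of the attractor's radius (Theorem 4.1).

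Second, both orders are attained, even when the competitor is a static linear gain (Theorem 4.2).

Third, for the trace and radius criteria, a single convex program followed by an explicit gain formula gives the factor $125\kappa n$ (Proposition 5.1).

Section 2 collects background and Section 3 states the problem. Section 4 contains the main results and Section 5 the convex program. Section 6 constructs the examples.

**Notation.** The maximum norm and its induced norm are written $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed Euclidean unit ball. For $Q\succ0$, let $|x|_Q=(x^*Qx)^{1/2}$ and $\mathcal E(Q)=\{x\in\mathbb R^n:|x|_Q\le1\}$. All ellipsoids are of this form. We write $\mathcal D=[-1,1]^n$ and $\operatorname{He}(X)=X+X^{\mathsf T}$. The distance to a set $\mathcal A$ is $|x|_{\mathcal A}$. A hat denotes a Laplace transform.

## 2. Background on differential inclusions

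### 2.1 Preliminary definitions

For a locally bounded vector field $X$, the Krasovskii solutions of $\dot x=X(x)$ are the locally absolutely continuous solutions of

$$\dot x\in F(x):=\bigcap_{\delta>0}\overline{\operatorname{co}}\,X(x+\delta\mathbb B).\tag{2.1}$$

A compact set $\mathcal A$ is *UGAS* if maximal solutions are complete and the following hold:

- $|x(t)|_{\mathcal A}$ is bounded by a fixed class $\mathcal K_\infty$ function of $|x(0)|_{\mathcal A}$.
- $|x(t)|_{\mathcal A}\to0$ uniformly over bounded sets of initial states (uniform global attractivity).

### 2.2 Technical results

We use three known facts.

**(F1)** [9, Proposition 2.1] A compact set that is strongly forward invariant and uniformly globally attractive for (2.1) is UGAS.

**(F2)** (Nesterov's $\pi/2$ theorem [15], in dual form.) For $Y\succeq0$ there is a diagonal $\Lambda\succeq Y$ with $\operatorname{trace}\Lambda\le\frac\pi2\max_{x\in\mathcal D}x^{\mathsf T}Yx$.

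**(F3)** (Van der Corput's lemma [17, Chapter VIII, §1.2].) If $\varphi,\psi$ are smooth on a compact interval $I$, $\varphi$ is real and $\varphi''\ge\lambda>0$, then
$$\Big|\int_I\psi e^{j\varphi}\Big|\le8\lambda^{-1/2}\Big(\sup_I|\psi|+\int_I|\psi'|\Big).$$

The next lemma is standard; compare [12, Chapter 7].

**Lemma 2.1.**

(a) If a solution of (2.1) is defined and bounded on $(-\infty,0]$, then $x(0)$ belongs to every compact UGAS set.

(b) Suppose $F(x)\subset A_cx+\rho\mathbb B$ for all $x$, with $A_c$ Hurwitz. Then the set $\Omega$ of values of solutions defined and bounded on $\mathbb R$ is compact and UGAS.

*Proof.* For (a), apply uniform attractivity to $x(\cdot-T)$ and let $T\to\infty$.

For (b), variation of constants gives $|x(t)|\le ce^{-\varepsilon t}|x(0)|+c$ for some $c,\varepsilon>0$. Hence maximal solutions are complete and $\Omega\subset c\mathbb B$. A uniformly bounded sequence of solutions has a subsequence converging locally uniformly to a solution [12, Chapter 6], so $\Omega$ is closed. It is strongly forward invariant by concatenation.

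If $x_k(0)$ is bounded and $t_k\to\infty$, a subsequence of $x_k(t_k+\cdot)$ converges to a bounded solution on $\mathbb R$. Thus $\Omega$ is nonempty and uniformly globally attractive, and (F1) applies. ∎

## 3. Problem statement

### 3.1 System description

Consider the plant and quantizer

$$\dot x=Ax+Bu,\qquad q_i(x)=\operatorname{sign}(x_i)\lfloor|x_i|\rfloor,\tag{3.1}$$

with $x\in\mathbb R^n$, $(A,B)$ stabilizable and $B$ of full column rank. Each state is measured in units of its quantization step, so $\mathcal D$ is the closure of the dead zone.

Throughout, $A$ is *hyperbolic*: it has no eigenvalue on the imaginary axis. Let $\Pi_u,\Pi_s$ be its unstable and stable spectral projections, and let $\mathcal X_u=\operatorname{rge}\Pi_u$. Fix $a\ge\alpha>0$ and $\mu\ge1$ such that $\|A\|\le a$ and

$$\|e^{-At}\Pi_u\|\le\mu e^{-\alpha t},\qquad\|e^{At}\Pi_s\|\le\mu e^{-\alpha t}\qquad(t\ge0).\tag{3.2}$$

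Set $\kappa=\mu^2a/\alpha$. This number depends neither on $B$ nor on the unit of time.

**Definition 3.1.** The ellipsoid $\mathcal E(P)$ is *certifiable* if there are $K$, $\tau>0$ and diagonal $S_1,S_2\succ0$ with $\operatorname{trace}S_1\le\tau$ and

$$\begin{bmatrix}\operatorname{He}(P(A+BK))+\tau P&PBK-S_2\\ \bullet&-S_1-2S_2\end{bmatrix}\prec0.\tag{3.3}$$

By [9, Proposition 4.1], such an ellipsoid is UGAS under $u=Kq(x)$.

The competing controllers have the form

$$\dot z=f_c(z,q(x)),\quad u=h_c(z,q(x)),\qquad f_c(0,0)=0,\quad h_c(0,0)=0.\tag{3.4}$$

Here $f_c,h_c$ are arbitrary locally bounded maps, and $z$ has any finite dimension, including zero.

**Definition 3.2.** A set $\mathcal A\subset\mathbb R^n$ is *achievable* if it is the projection onto the plant state of a compact UGAS set for the Krasovskii solutions of (3.1), (3.4), for some such controller.

**Problem 3.1.** Determine how large $\lambda$ must be so that $\lambda\mathcal E(Q)$ contains a certifiable ellipsoid whenever $\mathcal E(Q)$ contains $\mathcal D$ and an achievable set.

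## 4. Main results

We first eliminate $K$ and $S_2$ from (3.3). The argument is an instance of the elimination technique of [11, 13].

**Lemma 4.1.** Fix $P\succ0$, $\tau>0$ and a diagonal $S_1\succ0$, and let $\Gamma=\operatorname{He}(PA)+\tau P$. Then (3.3) holds for some $K$ and some diagonal $S_2\succ0$ if and only if

$$\Gamma\prec S_1,\qquad x^{\mathsf T}\Gamma x<0\ \text{ for all }x\ne0\text{ with }B^{\mathsf T}Px=0.\tag{4.1}$$

In that case (3.3) holds for $S_2=0$, and for all sufficiently small $S_2$, with

$$K=-(B^{\mathsf T}PZ^{-1}PB)^{-1}B^{\mathsf T}PZ^{-1}S_1,\qquad Z=S_1-\Gamma.\tag{4.2}$$

*Proof.* At the vector $(x,w-x)$, the quadratic form in (3.3) equals

$$x^{\mathsf T}\Gamma x+2x^{\mathsf T}PBKw-|w-x|_{S_1}^2-2(w-x)^{\mathsf T}S_2w.$$

The choices $w=0$ and $w=x$ give (4.1).

Conversely, assume (4.1), and take $S_2=0$ and (4.2). The form is strictly concave in $x$, with maximizer $\bar x=Z^{-1}(PBK+S_1)w$. By (4.2), $B^{\mathsf T}P\bar x=0$. The maximum is therefore $\bar x^{\mathsf T}\Gamma\bar x-|w-\bar x|_{S_1}^2$, which is negative unless $\bar x=w=0$. So the form is negative definite, and it remains so for small $S_2$. ∎

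Thus the multiplier $S_2$ yields no additional ellipsoids once $K$ is free.

A *motion from* $\xi$ is a solution of $\dot x=Ax+Bu$ on $[0,\infty)$ with $x(0)=\xi$ and some locally integrable input. Motions form a vector space. The next lemma is all we use about the competing controller.

**Lemma 4.2.** Let $\mathcal A$ be achievable. There is $c_0>0$ such that every $\eta\in\mathcal X_u$ has a motion with $x(t)\in\mu\|\eta\|\mathcal A$ for all $t\ge0$ and $|u(t)|\le c_0\|\eta\|$ almost everywhere.

*Proof.* By scaling, assume $\|\eta\|=1/\mu$. For $t<0$ we have $\|e^{At}\eta\|<1$, so the measurement is zero. Hence $(x,z)=(e^{At}\eta,0)$ is a bounded closed-loop solution on $(-\infty,0]$.

By Lemma 2.1(a), $(\eta,0)$ lies in the UGAS set. By stability, a complete solution from this point stays in that set. The regularized vector field is bounded there, and its plant component lies in $Ax+\operatorname{rge}B$. So the plant component of the solution is a motion whose input is bounded independently of $\eta$. ∎

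### 4.1 The largest possible improvement

**Theorem 4.1.** Let $A$ be hyperbolic, let $\mathcal A$ be achievable, and let $\mathcal A\cup\mathcal D\subset\mathcal E(Q)$. There is a certifiable $\mathcal E(P)\subset\lambda\mathcal E(Q)$ in each of the following cases.

(a) $\lambda=125\,\kappa n$.

(b) $\lambda=75\,\mu\kappa\ln(3\mu^2R)$, provided $\mathcal A\subset R\mathcal D$ with $R\ge1$ and (3.2) also holds in the norm induced by $|\cdot|_Q$.

**Remark 4.1.** If all eigenvalues of $A$ are unstable, Lemma 4.2 gives $\mathcal D\subset\mu\mathcal A$. The hypothesis $\mathcal D\subset\mathcal E(Q)$ can then be dropped at the cost of another factor $\mu$.

Lemma 4.2 supplies bounded motions, while (3.3) requires exponential decay. The next two lemmas produce that decay at a cost independent of $B$. Define

$$E_\sigma(x)^2=\int_0^\infty e^{2\sigma t}|x(t)|_Q^2\,dt,\qquad L_c(g)^2=\frac1{2\pi}\int_{\mathbb R}|g(c+j\omega)|_Q^2\,d\omega.$$

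Plancherel's theorem gives $E_\sigma(x)=L_{-\sigma}(\hat x)$ whenever the left side is finite. Since $\mathcal D\subset\mathcal E(Q)$, we have $|\xi|_Q\le\|\xi\|$ for real $\xi$.

**Lemma 4.3.** In case (a), let $\sigma=\alpha/(5n)$ and $\beta=5\mu^2$. Every $\zeta\in\mathbb R^n$ has a motion $w$ with

$$E_\sigma(w)\le\beta\|\zeta\|/\sqrt\sigma.\tag{4.3}$$

*Proof.* *Step 1: rational motions.* Choose $\varepsilon>0$ with $\varepsilon c_0^2\le\mu^2$. Let $u=Gx$ be the optimal feedback for the discounted cost $\int_0^\infty e^{-2\sigma t}(|x|_Q^2+\varepsilon|u|^2)dt$; see [3]. The characteristic polynomial $\chi$ of $A+BG$ has roots $p_1,\dots,p_n$ with $\operatorname{Re}p_i<\sigma$.

For $\eta\in\mathcal X_u$, write
$$g(s)=(sI-A-BG)^{-1}\eta=r(s)/\chi(s),$$
where $r$ is a vector polynomial of degree less than $n$. Comparing the optimal cost with that of the motion in Lemma 4.2 gives $L_\sigma(g)\le\mu\|\eta\|/\sqrt\sigma$.

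*Step 2: shifting the poles.* Set $\phi(s)=\chi(s)/\chi(s+4\sigma)$. On $\operatorname{Re}s=-\sigma$ we have $|\phi|\le1$, because
$$|s+4\sigma-p_i|^2-|s-p_i|^2=8\sigma(\sigma-\operatorname{Re}p_i)>0.$$

Let $\tilde g(s)=r(s)/\chi(2\sigma-s)$. Since $\chi$ is real, $|\tilde g|_Q=|g|_Q$ on $\operatorname{Re}s=\sigma$, and $|\tilde g|_Q=|\phi g|_Q$ on $\operatorname{Re}s=-\sigma$.

All poles of $\tilde g$ have real part greater than $\sigma$. On $\operatorname{Re}s\le\sigma$ it is therefore the transform of a function supported in $t\le0$, so $L_c(\tilde g)$ is nondecreasing for $c\le\sigma$. Consequently

$$L_{-\sigma}(\phi g)\le L_\sigma(g)\le\mu\|\eta\|/\sqrt\sigma.\tag{4.4}$$

*Step 3: matching the initial state.* Let $A_u=A|_{\mathcal X_u}$, and choose

$$\eta=\phi(A_u)^{-1}\Pi_u\zeta=\prod_{i=1}^n\big(I+4\sigma(A_u-p_iI)^{-1}\big)\Pi_u\zeta.$$

This vector is real. We have $(A_u-p_iI)^{-1}=\int_0^\infty e^{p_it}e^{-A_ut}dt$. By (3.2), a product of $k$ such resolvents with $\Pi_u$ has norm at most $\mu(\alpha-\sigma)^{-k}$. Expanding the product gives

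$$\|\eta\|\le\mu\Big(1+\frac{4\sigma}{\alpha-\sigma}\Big)^n\|\zeta\|\le e\mu\|\zeta\|.$$

Now define
$$\hat w(s)=\phi(s)g(s)+(sI-A)^{-1}\big(\zeta-\phi(s)\eta\big).$$
Then $(sI-A)\hat w-\zeta=BG\phi g$, so $w$ is a motion from $\zeta$.

The first term of $\hat w$ is $r(s)/\chi(s+4\sigma)$. The second is
$$(sI-A)^{-1}\Pi_s\zeta+(sI-A_u)^{-1}\big(\phi(A_u)-\phi(s)I\big)\eta,$$
whose singularities at the spectrum of $A_u$ are removable. Hence all poles of $\hat w$ lie in $\operatorname{Re}s<-\sigma$.

*Step 4: the estimate.* For real $\xi$, Plancherel's theorem and $\alpha-\sigma\ge4\sigma$ give

$$L_{-\sigma}\big((sI-A)^{-1}\xi\big)^2=\int_0^\infty\!\Big(e^{2\sigma t}|e^{At}\Pi_s\xi|_Q^2+e^{-2\sigma t}|e^{-At}\Pi_u\xi|_Q^2\Big)dt\le\frac{\mu^2\|\xi\|^2}{4\sigma}.$$

Together with (4.4) and $|\phi|\le1$, this yields
$$\sqrt\sigma E_\sigma(w)\le\tfrac32\mu\|\eta\|+\tfrac12\mu\|\zeta\|\le5\mu^2\|\zeta\|.\qquad∎$$

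**Lemma 4.4.** In case (b), let $\ell=\ln(3\mu^2R)$, $\sigma=\alpha/(5\ell)$ and $\beta=3\mu^3$. Every $\zeta\in\mathbb R^n$ has a motion satisfying (4.3).

*Proof.* Let $T=\ell/\alpha=1/(5\sigma)$. For $\eta\in\mathcal X_u$, take $x$ from Lemma 4.2 and set

$$y(t)=\begin{cases}x(t)-e^{A(t-T)}\Pi_ux(T),&t\le T,\\ e^{A(t-T)}\Pi_sx(T),&t\ge T.\end{cases}$$

This is a motion from $\eta-\eta'$, where $\eta'=e^{-AT}\Pi_ux(T)\in\mathcal X_u$ satisfies
$$\|\eta'\|\le\mu^2Re^{-\ell}\|\eta\|=\|\eta\|/3.$$

The value $|y(t)|_Q$ is at most $2\mu^2\|\eta\|$ before time $T$, and at most $\mu^2e^{-\alpha(t-T)}\|\eta\|$ afterwards. Hence

$$E_\sigma(y)\le\mu^2\|\eta\|\,e^{1/5}\Big(4T+\frac1{8\sigma}\Big)^{1/2}\le\frac{4\mu^2\|\eta\|}{3\sqrt\sigma}.$$

Start with $\eta=\Pi_u\zeta$, repeat the construction with $\eta'$, and continue. The sums of the states and of the inputs converge uniformly. They give a motion from $\Pi_u\zeta$ with $E_\sigma\le2\mu^3\|\zeta\|/\sqrt\sigma$. Adding $e^{At}\Pi_s\zeta$ proves (4.3). ∎

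*Proof of Theorem 4.1.* In both cases (4.3) holds with $\beta\ge3$ and $\sigma\le a/5$.

We first bound the velocity as well. Let $\xi\in\mathcal D$ and $\nu=a+\sigma$. Take a motion $w$ from $(A+\nu I)\xi$, with input $u$, such that $E_\sigma(w)\le2.2\,a\beta/\sqrt\sigma$. Solve
$$\dot y=-\nu y+w,\qquad y(0)=\xi.$$
The function $d=\dot y-Ay=w-(A+\nu I)y$ satisfies $d(0)=0$ and $\dot d=-\nu d+Bu$. It stays in $\operatorname{rge}B$, so $y$ is a motion from $\xi$.

The transforms of $y$ and $\dot y$ are $(\xi+\hat w)/(s+\nu)$ and $(s\hat w-\nu\xi)/(s+\nu)$. On $\operatorname{Re}s=-\sigma$ we have $|s+\nu|\ge\max\{a,|s|\}$. Therefore

$$\max\{aE_\sigma(y),E_\sigma(\dot y)\}\le\frac{\nu}{\sqrt{2a}}+E_\sigma(w)\le\frac{2.5\,a\beta}{\sqrt\sigma},$$

and so
$$J(y):=aE_\sigma(y)^2+a^{-1}E_\sigma(\dot y)^2\le\gamma:=12.5\,a\beta^2/\sigma.$$

Minimizing $J$ over motions is a linear-quadratic problem for $(A+\sigma I,B)$. Its weight is positive definite in $(x,u)$, and its value is finite at every initial state. The value is thus a quadratic form $\xi^{\mathsf T}X\xi$, at most $\gamma$ on $\mathcal D$. With $\tau=2\sigma$, the Riccati equation reads

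$$\min_u\Big\{2x^{\mathsf T}X(Ax+Bu)+\tau x^{\mathsf T}Xx+a|x|_Q^2+a^{-1}|Ax+Bu|_Q^2\Big\}=0.$$

If $B^{\mathsf T}Xx=0$, this gives $x^{\mathsf T}(\operatorname{He}(XA)+\tau X)x\le-a|x|_Q^2$. Hence every positive multiple of $X$ satisfies the second condition in (4.1). Also $X\succeq Q$, because every motion of finite cost satisfies
$$|y(0)|_Q^2=-2\int_0^\infty y^{\mathsf T}Q\dot y\,dt\le J(y).$$

Let $Y=(a+\tau)X+a^{-1}A^{\mathsf T}XA$. Since $A\mathcal D\subset a\mathcal D$, its quadratic form is at most $2.4\,a\gamma$ on $\mathcal D$. By (F2), there is a diagonal $\Lambda\succ Y$ with $\operatorname{trace}\Lambda\le4a\gamma$. Put

$$\lambda=\sqrt{4a\gamma/\tau}=5a\beta/\sigma,\qquad P=X/\lambda^2,\qquad S_1=\Lambda/\lambda^2.$$

Then $\operatorname{trace}S_1\le\tau$ and

$$\operatorname{He}(PA)+\tau P\preceq(a+\tau)P+a^{-1}A^{\mathsf T}PA\prec S_1.\tag{4.5}$$

By Lemma 4.1, $\mathcal E(P)$ is certifiable. It lies in $\lambda\mathcal E(Q)$ because $P\succeq Q/\lambda^2$. Substituting the two choices of $(\sigma,\beta)$ gives the stated values of $\lambda$. ∎

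### 4.2 Sharpness

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. For every $n\ge5$, there are a controllable plant with $n$ states and two inputs, a gain $K$, a matrix $Q\succ0$ and a number $R\ge2^n$ such that:

1. One can take $a=3/2$, $\alpha=1/2$ and $\mu=1$, in both the maximum and Euclidean norms. In particular $\kappa=3$.
2. The ellipsoid $\mathcal E(Q)$ contains $\mathcal D$ and a compact UGAS set for $u=Kq(x)$, and $\operatorname{trace}Q^{-1}\le R^2$.
3. Every certifiable ellipsoid, for any gain, contains a point of Euclidean norm at least $cR\max\{n,\ln R\}$.

The proof is Example 6.1. Since $\mathcal E(Q)\subset R\mathbb B$, the theorem shows that Theorem 4.1(a) has the right order for both the radius and the trace criteria. It also shows that Theorem 4.1(b) has the right order for Euclidean balls.

## 5. Numerical issues

Let $\mathcal M(W)$ be $\operatorname{trace}W$ or $\lambda_{\max}(W)$. The first is the design criterion used in the examples of [9], and the second is the squared radius of $\mathcal E(W^{-1})$. Let the columns of $B_\perp$ form a basis of $\ker B^{\mathsf T}$.

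Fix $\tau=2\alpha/(5n)$ and consider the following semidefinite program in $W$ and diagonal $S_1$:

$$\begin{aligned}\text{minimize }\ &\mathcal M(W)\\ \text{subject to }\ &B_\perp^{\mathsf T}\big(\operatorname{He}(AW)+\tau W\big)B_\perp\prec0,\qquad\operatorname{trace}S_1\le\tau,\\ &\begin{bmatrix}S_1&I&A^{\mathsf T}\\ I&W/(a+\tau)&0\\ A&0&aW\end{bmatrix}\succ0.\end{aligned}\tag{5.1}$$

The first constraint is omitted if $B$ is square.

**Proposition 5.1.** For each feasible point of (5.1), the gain (4.2) with $P=W^{-1}$ renders $\mathcal E(P)$ UGAS. Let $\mathcal M^\star$ be the infimum of $\mathcal M(Q^{-1})$ over ellipsoids containing $\mathcal D$ and an achievable set. Then the infimum of (5.1) lies between $\mathcal M^\star$ and $(125\kappa n)^2\mathcal M^\star$.

*Proof.* The first constraint is the second condition in (4.1). By a Schur complement, the last constraint says that $W\succ0$ and that the strict inequality in (4.5) holds. Lemma 4.1 and [9, Proposition 4.1] give the first assertion.

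Moreover, $x^{\mathsf T}Px\le\tau/(a+\tau)<1$ on $\mathcal D$, which gives the lower bound. The proof of Theorem 4.1(a) constructs a feasible $W\preceq(125\kappa n)^2Q^{-1}$ for every admissible $Q$, which gives the upper bound. ∎

No initial gain, alternation or search over $\tau$ is needed. The optimal value, divided by $(125\kappa n)^2$, is also a computable lower bound on $\mathcal M^\star$.

## 6. Examples

**Example 6.1 (proof of Theorem 4.2).** Let $N=n-1\ge4$ and consider

$$\dot x_0=x_0+u_0,\qquad\dot x_1=x_1+u_1,\qquad\dot x_i=x_i+\tfrac12x_{i-1}+b_iu_0\quad(2\le i\le N),$$

where $b_{N-1}=-4^{N+1}$, $b_N=(N-4)4^N$, and all other $b_i$ vanish.

The input that confines $x_0$ also disturbs the chain $x_1,\dots,x_N$. Under the gain chosen below, this disturbance is at most a single step, and its response is spread thinly over time. The certificate cannot exploit this.

*The plant.* The only eigenvalue of $A$ is $1$, and $[A-I\ \ B]$ has full row rank, so the plant is controllable. The matrix $A-I$ has norm $1/2$ in both norms. This proves item 1.

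Put $\theta=2(s-1)$. If $x_1,\dots,x_N$ start at zero, then $\hat x_{i-1}=\theta\hat x_i-2b_i\hat u_0$ for $i\ge2$. Hence

$$\hat x_1=\theta^{N-1}\hat x_N+b(s)\hat u_0,\qquad b(s)=8^N(s-1)^{N-3}\Big(1+\frac{4-N}2(s-1)\Big).\tag{6.1}$$

The coefficients were chosen so that $b(s)=H(s)+O((s-1)^{N-1})$ at $s=1$, where

$$H(s)=16^N\,\frac{s^2(s-1)^{N-3}}{(s+1)^N}.$$

*The gain.* Take

$$u_0=-3q_0(x),\qquad u_1=k_0u_0+\sum_{i=1}^Nk_iq_i(x),\qquad k_i=-\tfrac12\tbinom Ni4^i\quad(1\le i\le N),$$

with $k_0$ to be chosen. Along Krasovskii solutions, $u_1=k_0u_0+\sum_{i\ge1}k_ix_i+d$ with $|d|\le5^N$.

Regard the chain as a linear system with inputs $u_0$ and $d$. For $u_0=0$ we have $\hat x_i=\theta^{N-i}\hat x_N$ and $\frac12(\theta+4)^N\hat x_N=\hat d$. So its characteristic polynomial is $(s+1)^N$, and the transfer function from $d$ to $x_1$ is

$$H_d(s)=\frac{(s-1)^{N-1}}{(s+1)^N}=\frac1{s+1}\Big(1-\frac2{s+1}\Big)^{N-1}.$$

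The peak-to-peak gain of $H_d$ is at most $3^{N-1}$.

The transfer function from $u_0$ to $x_1$ is strictly proper with denominator $(s+1)^N$. By (6.1), it equals $H+O((s-1)^{N-1})$ at $s=1$. It therefore differs from $H$ by a constant multiple of $H_d$. Since $k_0$ contributes $k_0H_d$, we can choose $k_0$ so that this transfer function is exactly $H$.

*The attractor.* The eigenvalues of $A+BK$ are $-2$ and $-1$, so the set $\Omega$ of Lemma 2.1(b) is compact and UGAS. Consider a solution bounded on $\mathbb R$.

Where $|x_0|>1$, every regularized value of $q_0$ has the sign of $x_0$ and modulus at least $|x_0|/2$. There $\frac d{dt}|x_0|\le-|x_0|/2$, so boundedness in the past forces $|x_0|\le1$.

Where $|x_0|<1$ we have $\dot x_0=x_0$. Thus $x_0$ is identically $0$ or $\pm1$, or it equals $\pm\min\{1,e^{t-t_0}\}$. Consequently $u_0=\dot x_0-x_0$ is almost everywhere a constant or a single step, and $|u_0|\le1$.

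The chain is stable, so its bounded solution is the convolution response to its inputs. A constant $u_0$ contributes nothing to $x_1$, since $H(0)=0$. A step contributes $\pm16^Nf(t-t_0)$, where

$$\hat f(s)=\frac s{(s+1)^3}\Big(\frac{s-1}{s+1}\Big)^k,\qquad k=N-3.$$

We claim that $\sup|f|\le C_1/\sqrt N$ for an absolute constant $C_1$. This type of cancellation is familiar for differences of Laguerre functions [4, 14], but we prove it directly. Fourier inversion gives $f(t)=\frac1\pi\operatorname{Re}\int_0^\infty\psi e^{j\varphi}d\omega$, with

$$\psi(\omega)=\frac{j\omega}{(1+j\omega)^3},\qquad\varphi(\omega)=\omega t+k(\pi-2\arctan\omega).$$

On an interval $[r,2r]$,

$$\varphi''=\frac{4k\omega}{(1+\omega^2)^2}\ge\frac{kr}{4(1+r^2)^2},\qquad\sup|\psi|+\int|\psi'|\le\frac{4r}{(1+r^2)^{3/2}}.$$

By (F3), this interval contributes at most $64k^{-1/2}\sqrt{r/(1+r^2)}$. The sum over $r=2^i$, $i\in\mathbb Z$, converges. Since $k\ge N/4$, the claim follows.

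Let $\rho_i=\max_\Omega|x_i|$. We have shown that $\rho_0\le1$ and $\rho_1\le C_116^N/\sqrt N+15^N$. For $i\ge2$, boundedness gives
$$x_i(t)=-\int_t^\infty e^{t-t'}\big(\tfrac12x_{i-1}+b_iu_0\big)(t')\,dt',$$
so $\rho_i\le\rho_{i-1}/2+|b_i|$. For an absolute constant $C\ge1$, it follows that

$$\sum_{i=0}^N(\rho_i+1)\le2\rho_1+2N4^N+N+2\le R:=C\,16^N/\sqrt N.$$

Set $Q^{-1}=R\operatorname{diag}(\rho_i+1)$. Then $\operatorname{trace}Q^{-1}\le R^2$, and $\mathcal E(Q)$ contains the box $|x_i|\le\rho_i+1$. This proves item 2.

*Every certificate is large.* Let $\mathcal E(P)$ be certifiable and put $W=P^{-1}$. By Lemma 4.1, (3.3) holds with $S_2=0$ for some gain $\tilde K$. Put $A_c=A+B\tilde K$. A Schur complement and $S_1\preceq\tau I$ give

$$\operatorname{He}(A_cW)+\tau W+\tau^{-1}B\tilde K\tilde K^{\mathsf T}B^{\mathsf T}\prec0.$$

Hence $A_c+\frac\tau2I$ is Hurwitz. With $e_0,\dots,e_N$ the coordinate vectors, integration gives

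$$e_1^{\mathsf T}We_1\ge\frac1\tau\int_0^\infty e^{\tau t}h(t)^2dt,\qquad h(t)=e_1^{\mathsf T}e^{A_ct}B\tilde Ke_0.\tag{6.2}$$

Consider the motion $x(t)=e^{A_ct}e_0$. Since $Ae_0=e_0$, we have $B\tilde Ke_0=(A_c-I)e_0$, and so $\hat h=(s-1)\hat x_1$. The function $\hat x$ is analytic at $s=1$, so $\hat u_0=(s-1)\hat x_0-1$ equals $-1$ there. By (6.1), whatever the gain,

$$\hat h(s)=-8^N(s-1)^{N-2}+O\big((s-1)^{N-1}\big).$$

We remove this zero by an all-pass factor, as is customary in the study of performance limitations [16]:

$$\hat g(s)=\hat h(s)\Big(\frac{s+1+\tau}{s-1}\Big)^{N-2}.$$

This function is strictly proper, its poles lie in $\operatorname{Re}s<-\tau/2$, and $|\hat g|=|\hat h|$ on $\operatorname{Re}s=-\tau/2$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\int_0^\infty e^{\tau t}h^2dt=\int_0^\infty e^{\tau t}g^2dt\ge(2+\tau)|\hat g(1)|^2=\frac{16^{2N}}8\Big(1+\frac\tau2\Big)^{2N-3}\ge\frac{16^{2N}N\tau}{16}.$$

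By (6.2),

$$\max_{x\in\mathcal E(P)}x_1=(e_1^{\mathsf T}We_1)^{1/2}\ge\frac{16^N\sqrt N}4=\frac N{4C}R.$$

Finally, $R\ge2^n$ and $\ln R\le N\ln16+\ln C$. This proves item 3 and the theorem. ∎

**Example 6.2 (dependence on $\kappa$ is necessary).** Let $A=\operatorname{diag}(1,-\alpha)$ with $0<\alpha<1$, and let $B=e_1=(1,0)^{\mathsf T}$. Then $\kappa=1/\alpha$. As above, the law $u=-3q_1(x)$ has a UGAS set inside $\mathcal D\subset\sqrt2\,\mathbb B$.

For a certifiable $\mathcal E(P)$, the second condition in (4.1) at $x=P^{-1}e_2$ gives $\tau<2\alpha$. The first gives $(2+\tau)P_{11}<\tau$, so $P_{11}<\alpha$. Thus $\sqrt\kappa\,e_1\in\mathcal E(P)$, and the factor in Problem 3.1 is at least $\sqrt{\kappa/2}$ already for $n=2$.

## 7. Conclusion

For hyperbolic plants with $\kappa$ bounded by a fixed constant of at least 3, the worst-case factor in Problem 3.1 has exact order $n$. No nonlinear or dynamic feedback of the form (3.4) improves on the conditions of [9] by more, and a static linear gain can already improve on them by that order. For the trace and radius criteria, one convex program reaches the guarantee.

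The comparison concerns ellipsoids that contain the dead zone. It does not cover plants with imaginary eigenvalues, or laws that apply a bias or dither at rest. The best power of $\kappa$ lies between $1/2$ and $1$ and is not determined here.
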